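# What Depth Buys in Selective State-Space Models: A Sharp Error Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) are efficient because their transition matrices commute. For the same reason, they cannot follow non-solvable dynamics, such as rotations of a rigid body, exactly. We determine how well they can do. To track a fully actuated non-solvable flow for time $T$ with error $\delta$, a $k$-layer model needs width

$$\big(T^{4^k}/\delta\big)^{1/\beta_k},\qquad \beta_k=k\,4^k-\tfrac13(4^k-1),$$

up to a logarithmic factor, and real diagonal layers of that width suffice. The law holds at every horizon for rotations, and at horizons $T\le1$ for all non-solvable matrix Lie algebras. The lower bound is unconditional and allows arbitrary Lipschitz maps between layers. Its proof also shows that word problems of non-solvable groups need width $T^{1/k}$, again up to a logarithm. Finally, we settle a conjecture of Heo et al.: $k$ layers with commuting generators represent exactly the flows of derived length at most $2k$.

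## 1 Introduction

A state-tracking model must respect the order in which events arrive. Mamba [2], gated linear attention [3] and their relatives are built from transition matrices that ignore this order. They recover order sensitivity in two ways: by stacking layers, and by letting input-dependent gates act on what was written earlier.

Heo et al. [1] study these models through Lie algebras and call a layer *restricted* when its generators commute. They show that a $k$-layer restricted SSM has derived length at most $2k$, so no depth reproduces a non-solvable flow. They then ask how large the resulting error is. They obtain a lower bound for one layer with a linear readout, and an upper bound $O(\epsilon^{2^k})$ for $k$ layers on a window of small generator mass $\epsilon$. They also conjecture that a restricted layer is not substantially stronger than an abelian one.

This leaves the central question open: *what is the smallest error attainable at a given depth, width and sequence length?* Algebraic obstructions [1, 5, 6] concern exact simulation or unbounded length. Circuit arguments [4] are conditional and give no rate.

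We answer the question with upper and lower bounds whose exponents match at every depth. An added layer multiplies the order of accuracy by four and the usable horizon by roughly the width. No stable, well-conditioned choice of gates, writes and pointwise networks does better. The main tool is a volume-growth argument that removes a whole gated layer in one step.

## 2 Mathematical Preliminaries

We use Euclidean norms for vectors and operator norms for matrices. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on the target. In particular, they do not depend on the depth.

### 2.1 Lie algebras and target flows

The derived series of a matrix Lie algebra $\mathfrak g\subseteq\mathfrak{gl}(n,\mathbb R)$ is $\mathfrak g^{(0)}=\mathfrak g$, $\mathfrak g^{(i+1)}=[\mathfrak g^{(i)},\mathfrak g^{(i)}]$. If it reaches zero, $\mathfrak g$ is *solvable*, and the number of steps is its *derived length*. Otherwise it stabilizes at an ideal $\mathfrak p=[\mathfrak p,\mathfrak p]\ne0$.

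**Definition 2.1 (Non-solvable target).** Let $\mathfrak g$ be non-solvable and let $\mathcal X=\{x\in\mathfrak g:\|x\|\le1\}$. An input is a measurable path $x:[0,T]\to\mathcal X$. The target is

$$\dot h=x(t)\,h,\qquad h(0)=h_0,$$

where $|h_0|=1$ and $\mathfrak p h_0\neq0$. We assume that $\mathfrak g\subseteq\mathfrak{so}(n)$ or that $T\le1$.

The basic example is $\mathfrak g=\mathfrak{so}(3)$, a vector rotated with bounded angular velocity. The condition $\mathfrak ph_0\ne0$ only excludes targets whose reachable part is solvable. We write $\Phi(w)$ for the state-transition matrix of an input segment $w$. Under either assumption, $\|\Phi(w)^{\pm1}\|\le3$.

### 2.2 Deep restricted SSMs

**Definition 2.2 (Restricted SSM).** A $k$-layer restricted SSM of width $d$ has states $z_1,\dots,z_k\in\mathbb R^d$ satisfying

$$\dot z_j=\mathbf A_j\big(\lambda_j(t,x,z_{<j})\big)\,z_j+b_j(t,x,z_{<j}),$$

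and output $\varphi(z_1(T),\dots,z_k(T))$. The *gate* $\lambda_j$ and the *write* $b_j$ take values in $\mathbb R^d$. The map $\mathbf A_j:\mathbb R^d\to\mathbb R^{d\times d}$ is linear, its values commute with each other, and $\|\mathbf A_j(y)\|\le|y|$. A layer is *diagonal* if these values are simultaneously diagonalizable over $\mathbb C$.

This is the model of [1], with time available as a positional input. The width bounds both the number of states and the number of independent gates in a layer.

Discrete-time stacks with updates $z_j\leftarrow e^{\mathbf A_j(\lambda_j)}z_j+b_j$ are included. Within each time step, let the layers move one after another, each applying first its gate and then its write.

### 2.3 Regularity and approximation error

**Definition 2.3 (Regularity).** Let $\Lambda\ge\max\{10,k,d,T\}$. A model is *$\Lambda$-regular* if:

1. its initial states, gates and writes have norm at most $\Lambda$;
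2. its gates, writes and output map are Borel, and are $\Lambda$-Lipschitz in the states for the norm $\max_j|z_j|$;
3. along every input, all state-transition matrices of each layer have norm at most $\Lambda$.

The last condition is automatic for diagonal matrices whose entries have nonpositive real part. Our bounds depend only on $\log\Lambda$, which plays the role of numerical precision.

The *error* of a model is the supremum over inputs of the distance between its output and $h(T)$.

### 2.4 Word problems

In the word problem of a finite group $G$, the input consists of $T$ elements of $G$, each held for one unit of time. A model *solves* the problem if its output is always within $1/4$ of the one-hot encoding of their product, with later letters multiplied on the left. Some bound on precision is needed for this problem to be hard, since one real number can store an entire word.

## 3 Theory

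Thm. 3.1 gives the error law, Thm. 3.3 its counterpart for word problems, and Thm. 3.4 the depth needed for exact simulation.

### 3.1 Approximation bounds of deep structure

Put

$$\beta_k=k\,4^k-\frac{4^k-1}{3},\qquad W_k(T,\delta)=\left(\frac{T^{4^k}}{\delta}\right)^{1/\beta_k}.$$

**Theorem 3.1 (Error law).** For each target in Def. 2.1 there are $c,C>0$ such that the following hold for all $k\ge1$, all admissible $T$, and all $0<\delta\le c$.

**(a)** Every $\Lambda$-regular $k$-layer restricted SSM with error at most $\delta$ has width

$$d\ \ge\ \frac{W_k(T,\delta)}{C\,k^2\log(\Lambda/\delta)}.$$

**(b)** Some $k$-layer SSM with real, diagonal, nonpositive generators has error at most $\delta$ and width

$$d\ \le\ C\,\lceil W_k(T,\delta)\rceil .$$

It is $\Lambda$-regular with $\log\Lambda\le Ck\log\frac{2+T}{\delta}$.

The two parts are proved in App. B.1 and App. B.2.

*Proof sketch.* Both bounds follow the recursion

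$$e_k(T)\approx d\cdot e_{k-1}(T/d)^4,\qquad e_0(T)=T,$$

whose solution is $T^{4^k}/d^{\beta_k}$.

For (b), a layer divides its window into about $d$ parts. It stores what the lower layers computed on each part and corrects their residual through third order.

For (a), suppose each part carries several inputs that the lower layers cannot distinguish, and whose flows differ by about $\varepsilon$. Double commutators of these differences are trivial in the next layer, but move the target by about $\varepsilon^4$. We show that on each part, either the volume of a set of reachable configurations grows by a fixed factor, or we gain a displacement of order $\varepsilon^4$ that the layer does not see. The total volume is bounded. After a multiple of $d\log(\Lambda/\delta)$ parts, the displacements therefore accumulate, in directions of our choice. This reproduces the hypothesis one layer higher. ∎

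| Layers $k$ | Optimal error, up to logarithms | Longest horizon at fixed small error |
|---|---|---|
| 1 | $T^{4}/d^{3}$ | $d^{3/4}$ |
| 2 | $T^{16}/d^{27}$ | $d^{27/16}$ |
| 3 | $T^{64}/d^{171}$ | $d^{171/64}$ |
| $k$ | $T^{4^k}/d^{\beta_k}$ | $d^{\,k-(1-4^{-k})/3}$ |

*Table 1: The error law for rotation tracking. Horizons are also stated up to logarithms.*

**Corollary 3.2.**

**(a)** Let $\mathfrak g\subseteq\mathfrak{so}(n)$. Fix $k$ and $\theta$, let $T=d^\theta$, and let $\Lambda$ be a sufficiently large fixed power of $d$. As $d\to\infty$, the optimal error is $d^{\,4^k\theta-\beta_k+o(1)}$ if $\theta<\beta_k/4^k$. It stays above a positive constant if $\theta>\beta_k/4^k$.

**(b)** Fix $T$ and a width $d\ge2C$, and allow $\log\Lambda\le\log^2(1/\delta)$. As $\delta\to0$, the least depth that achieves error $\delta$ is

$$\log_4\log(1/\delta)+O(\log\log\log(1/\delta)).$$

See App. B.3 for the proof. Part (b) says that, at fixed width, the optimal error is doubly exponential in depth, with base four.

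### 3.2 Word problems

**Theorem 3.3.** Let $G$ be a finite non-solvable group. Every $\Lambda$-regular $k$-layer restricted SSM that solves its word problem at length $T$ has width

$$d\ \ge\ \frac{T^{1/k}}{C\,k^2\log\Lambda}.$$

A real diagonal model of width $C\,T^{1/k}$, with $\log\Lambda\le Ck\log(2T)$, solves it.

The proof is in App. B.4. In particular, constant-depth models with $d\log\Lambda=T^{o(1)}$ cannot track $A_5$, whether or not $\mathsf{TC}^0=\mathsf{NC}^1$.

### 3.3 Exact representation

Here we use the setting of [1] unchanged: all maps are smooth and independent of time, and no regularity is imposed. The target is a Lie equation $\dot\Phi=A(x)\Phi$, $\Phi(0)=I$, whose generators generate $\mathfrak g$. Any translation term is absorbed by homogenization. A model *simulates* the target if a smooth function of its state equals $\Phi(t)$ for all inputs and times.

**Theorem 3.4.** Let $\mathfrak g$ be solvable of derived length $\ell$.

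**(a)** The least depth of a restricted SSM that simulates the target is $\lceil\ell/2\rceil$.

**(b)** If $\mathfrak g$ is nilpotent, every simulation by diagonal layers has depth at least $\ell$.

The proof is in App. B.5. Remark 3.9 of [1] conjectures that some target of derived length $k+1$ cannot be simulated by $k$ restricted layers. Part (a) refutes this for every $k\ge1$, and part (b) proves it for diagonal layers. By Thm. 3.1, this difference between the two classes does not affect their approximation exponents.

## 4 Discussion

The error law separates two effects of a selective layer. Its affine maps form a group of derived length two, so the first term it misses has degree four. This gives the order $4^k$. Its memory can be cleared and reused, so it can combine about $d$ results from the layer below in each window. This gives a horizon of roughly $d^k$.

Thus a selective layer counts as two steps of the derived series for accuracy, but contributes only one factor of the width to the horizon. A lower bound that removed the gates first and the writes second would spend two such factors per layer and miss the exponent.

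The second-order bound for one layer in [1, Thm. 3.2] assumes a linear readout. The fourth order in Table 1 uses a nonlinear one.

### 4.1 Future directions

It would be useful to find the corresponding law for random inputs, which is what experiments usually measure. Triangular generators are another open case, since our volume estimate uses commutativity.

### 4.2 Related work

**Limits of SSMs.** Merrill et al. [4] place diagonal SSMs in $\mathsf{TC}^0$. Shakerinava et al. [5] show that $k$ diagonal layers at finite precision track a finite group at all lengths exactly when its derived length is at most $k$. Rochau [6] obtains the same criterion for bounded continuous stacks with triangularizable transitions. The states in Thm. 3.4(a) may be unbounded, so these results do not conflict with it. Zubić et al. [7] prove unconditional multi-layer bounds for composing function tables of growing size. Our target is one fixed system.

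**Constructions.** Muca Cirone et al. [8] describe the functionals computed by diagonal layers and recover iterated integrals by chaining layers. Our upper bound combines this viewpoint with residual correction in the style of Fer [10] and with blockwise prefix products [9]. Thm. 3.4(a) combines the Wei–Norman factorization [11] with a Lie analogue of the Magnus embedding [12]. Its lower bound is essentially [1, Prop. 3.3]. Cascade decompositions of Lie equations go back to Krener [13].

**Lower-bound techniques.** The use of commutators to exploit non-solvability is familiar from Barrington [14]. Chen, Peng and Wu [15] build indistinguishable inputs layer by layer for transformers. The subadditivity estimate in App. A is standard in isoperimetry on groups [16].

## 5 Conclusion

On non-solvable flows, the optimal error of a $k$-layer selective SSM scales as $T^{4^k}/d^{\beta_k}$, up to a logarithmic change in the width. Real diagonal layers attain this rate, and no regular model with commuting generators improves its exponents.

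## 6 Limitations

At the regularity used in Thm. 3.1(b), the two width bounds differ by a factor $O(k^3\log\frac{2+T}{\delta})$. The lower bound is for worst-case inputs and lets them range over a ball in $\mathfrak g$. Smaller input sets may give other exponents. The upper bound uses positional information, and we do not count the size of the pointwise networks. The results concern expressivity and do not address training or softmax attention.

---

## A A growth lemma

For group elements write $[g,h]=ghg^{-1}h^{-1}$. A *double commutator* is an element $[[g_1,g_2],[g_3,g_4]]$. A group is *metabelian* if all its double commutators are trivial.

Let $\mathcal A$ and $G$ be Lie groups with right Haar measures, where $\mathcal A$ is metabelian and $G$ may be finite. In the application, $\mathcal A$ describes one layer and $G$ describes the target.

For each step $\nu=1,\dots,N$, take $m+1$ *letters*

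$$s_{\nu,a}=(\alpha_{\nu,a},g_{\nu,a})\in\mathcal A\times G,\qquad a=0,\dots,m.$$

Let $Z_\nu$ be the set of double commutators of the elements $g_{\nu,a}g_{\nu,0}^{-1}$ with $1\le a\le m$.

Given nonempty open sets $U\subseteq\mathcal A$ and $V\subseteq G$, define

$$S_0=U\times V,\qquad S_\nu=\bigcup_a S_{\nu-1}\,s_{\nu,a}.$$

Assume that every $S_\nu$ lies in a fixed compact set $U^*\times V^*$, and put

$$B=\log\frac{\operatorname{vol}U^*}{\operatorname{vol}U}+(m+1)\log\frac{\operatorname{vol}V^*}{\operatorname{vol}V}.$$

**Lemma A.1.** Let $F:G^{m+1}\to\mathbb R\cup\{\infty\}$ be Borel and invariant under multiplying all entries on the right by the same element. Let $F_0\ge0$, and assume:

1. $F\le F_0$ on $V^{m+1}$.
2. For each $\nu$ and each $P=(P_0,\dots,P_m)\in(V^*)^{m+1}$ with $0<F(P)\le F_0$, some replacement $P_i\mapsto P_iq$ with $q\in Z_\nu$ lowers $F$ by at least $1$.

There is $C_m$, depending only on $m$, such that if $N\ge C_m(B+F_0+1)$, then some $\alpha\in\mathcal A$ and $P\in G^{m+1}$ satisfy

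$$F(P)\le0,\qquad(\alpha,P_i)\in S_N\quad\text{for all }i.$$

*Proof.* Define

$$R_\nu(r)=\{(\alpha,P):\ F(P)\le r\text{ and }(\alpha,P_i)\in S_\nu\text{ for all }i\}.$$

The group $\mathcal A\times G$ acts on $\mathcal A\times G^{m+1}$ by right multiplication, diagonally in the $G$ entries. This action preserves volume, and

$$R_{\nu-1}(r)\,s_{\nu,a}\subseteq R_\nu(r).\tag{1}$$

Suppose that $R_N(0)$ is empty. By (1), every $R_\nu(0)$ is then empty.

Put $\theta=1/(32m^4)$ and $K=2(m+1)m^4$. Let $r\le F_0$ and $R=R_{\nu-1}(r)$. We claim that

$$\operatorname{vol}R_\nu(r)\ge(1+\theta)\operatorname{vol}R
\qquad\text{or}\qquad
\operatorname{vol}R_\nu(r-1)\ge K^{-1}\operatorname{vol}R.\tag{2}$$

Assume the first alternative fails. The function $\partial(u)=\operatorname{vol}(Ru\setminus R)$ satisfies

$$\partial(u^{-1})=\partial(u),\qquad\partial(uu')\le\partial(u)+\partial(u').$$

Let $u_a=s_{\nu,a}s_{\nu,0}^{-1}$. By (1), $(R\cup Ru_a)s_{\nu,0}\subseteq R_\nu(r)$, so $\partial(u_a)\le\theta\operatorname{vol}R$.

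A double commutator of the $u_a$ is a word of length $16$, and there are at most $m^4$ of them. Hence the set $R'$ of points of $R$ that remain in $R$ under every such double commutator has

$$\operatorname{vol}R'\ge(1-16m^4\theta)\operatorname{vol}R=\tfrac12\operatorname{vol}R.$$

Since $\mathcal A$ is metabelian, these double commutators are exactly the elements $(1,q)$ with $q\in Z_\nu$. Therefore every $(\alpha,P)\in R'$ satisfies $(\alpha,P_iq)\in S_{\nu-1}$ for all $i$ and all $q\in Z_\nu$. The first component is unchanged, so we may replace a single entry $P_i$ and keep the others.

We have $F(P)>0$, because $R_{\nu-1}(0)$ is empty. By assumption 2, one such replacement sends $(\alpha,P)$ into $R_{\nu-1}(r-1)$. There are at most $(m+1)m^4$ replacement maps, and each preserves volume. Thus $\operatorname{vol}R_{\nu-1}(r-1)\ge K^{-1}\operatorname{vol}R$, and (1) gives (2).

Start from $R_0(F_0)=U\times V^{m+1}$ and apply (2) at each step, lowering $r$ whenever the first alternative fails. The volumes stay positive, so $r$ stays positive and is lowered at most $F_0$ times. All the sets lie in $U^*\times(V^*)^{m+1}$. Hence

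$$(1+\theta)^{N-F_0}K^{-F_0}\le e^B.$$

This contradicts the hypothesis on $N$ when $C_m$ is large. ∎

## B Proofs

### B.1 Proof of Theorem 3.1(a)

Fix a $\Lambda$-regular model with error at most $\delta$.

**Step 1: stability.** Variation of constants and $T\le\Lambda$ give $|z_j|\le2\Lambda^3$.

Let $z$ be a trajectory of one layer, with gate and write $(\lambda,b)$. Let $\tilde z$ solve the same equation from time $s$ with coefficients $(\tilde\lambda,\tilde b)$, each within $\gamma$ of the original. Then

$$\tfrac{d}{dt}(z-\tilde z)=\mathbf A(\tilde\lambda)(z-\tilde z)+\mathbf A(\lambda-\tilde\lambda)z+(b-\tilde b).$$

If the transition matrices of $\tilde\lambda$ have norm at most $2\Lambda$, it follows that

$$\sup_{t\ge s}|z-\tilde z|\le2\Lambda|z(s)-\tilde z(s)|+5\Lambda^5\gamma.\tag{3}$$

Applying (3) layer by layer, with the Lipschitz bounds, gives:

> **(S)** If two runs are within $\eta$ in layers $1,\dots,j$ at time $s$ and receive the same input afterwards, those layers stay within $\Lambda^{7j}\eta$.

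**Step 2: gadgets.** We use only inputs with values in $\mathcal X\cap\mathfrak p$. Let $G$ be the connected matrix group with Lie algebra $\mathfrak p$. All flows of such inputs lie in a fixed compact set $\mathcal K\subseteq G$. This is clear when $T\le1$. When $\mathfrak g\subseteq\mathfrak{so}(n)$, the algebra $\mathfrak p$ is compact semisimple, so $G$ is compact.

Give $\mathfrak p$ the Frobenius norm $|\cdot|$ and an orthonormal basis $E_1,\dots,E_m$. Let $\sigma,c_1$ be small constants and $C_0,C_1$ large constants, specified below. Set

$$N=\lceil C_1k^2d\log(\Lambda/\delta)\rceil,\qquad M=c_1N,\qquad H=N\Lambda^{7k+8}.$$

Define window lengths, tolerances and radii by

$$\tau_j=TN^{j-k},\qquad\eta_j=\frac\delta\Lambda H^{j-k},\qquad\varepsilon_k=C_0\delta,\qquad\varepsilon_{j-1}=(\varepsilon_j/M)^{1/4}.$$

Every $\varepsilon_j$ lies between $\varepsilon_k$ and the fixed point $M^{-1/3}$. All radii are therefore below any required constant once $C_1$ is large and $c$ is small.

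Let $u$ be an input on $[0,s]$. A *$j$-gadget after $u$* is a list of inputs $w_0,\dots,w_m$ on $[s,s+\tau_j]$ such that, for $1\le a\le m$:

- **(G1)** the states of layers $1,\dots,j$ after $uw_a$ and after $uw_0$ are within $\eta_j$;
- **(G2)** $\Phi(w_a)\Phi(w_0)^{-1}=\exp\xi_a$ with $\xi_a\in\mathfrak p$ and $|\xi_a-\varepsilon_jE_a|\le\sigma\varepsilon_j$.

**Claim.** If $\varepsilon_0\le\tau_0$, then for every $j\le k$ a $j$-gadget exists after every $u$ with $s+\tau_j\le T$.

For $j=0$, take the constant inputs $w_0=0$ and $w_a=(\varepsilon_0/\tau_0)E_a$. Steps 3–5 pass from $j-1$ to $j$. In these steps write $\eta=\eta_{j-1}$ and $\varepsilon=\varepsilon_{j-1}$.

**Step 3: layer $j$ as a product of fixed letters.** Divide the window into $N$ equal parts. On part $\nu$, choose a $(j-1)$-gadget $w_{\nu,0},\dots,w_{\nu,m}$ after the prefix $u\,w_{1,0}\cdots w_{\nu-1,0}$. The *reference coefficients* of $w_{\nu,a}$ are the gate and write of layer $j$ when $w_{\nu,a}$ follows this prefix.

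Consider any concatenation $w=w_{1,a_1}\cdots w_{N,a_N}$. Replace $a_1,a_2,\dots$ by $0$, one at a time from the left. By (G1) and (S), each replacement changes layers $1,\dots,j-1$ by at most $\Lambda^{7k}\eta$ from the end of the replaced part onward. This has two consequences.

- At the end of $w$, these layers are within $N\Lambda^{7k}\eta$ of a state that does not depend on $w$.
- Throughout $w$, the coefficients of layer $j$ are within $\gamma=N\Lambda^{7k+1}\eta$ of the concatenated reference coefficients.

Since $\gamma=\Lambda^{-7}\eta_j$ and the generators commute, the reference transition matrices have norm at most $\Lambda e^{T\gamma}\le2\Lambda$. By (3), using the reference coefficients changes the final state of layer $j$ by at most $5\Lambda^5\gamma$.

Let $\mathcal A=\mathbb R^d\times\mathbb R^d$ with the product

$$(y,b)(y',b')=\big(y+y',\ b+e^{\mathbf A_j(y)}b'\big).$$

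This is a metabelian group, and right multiplication preserves Lebesgue measure. It acts on states by $(y,b)z=e^{\mathbf A_j(y)}z+b$.

The reference coefficients of $w_{\nu,a}$ define an element $\alpha_{\nu,a}\in\mathcal A$, consisting of the integral of the gate and the response from the zero state. Put $g_{\nu,a}=\Phi(w_{\nu,a})$. The reference effect of $w$ on layer $j$, and its exact effect on the target, are

$$\alpha(w)=\alpha_{N,a_N}\cdots\alpha_{1,a_1},\qquad\Phi(w)=g_{N,a_N}\cdots g_{1,a_1}.$$

We will apply Lemma A.1 to these letters, listing the parts *from last to first*. This order is what keeps the volumes under control when the gates contract strongly. Take

$$U=\{|y|,|b|<\eta\},\qquad V=\exp\{\xi\in\mathfrak p:|\xi|<\varepsilon^4\}.$$

Every partial product in $\mathcal A$ has $|y|\le\Lambda^2$ and $|b|\le2\Lambda^3$. We may therefore use

$$U^*=\{|y|,|b|\le\Lambda^4\},\qquad V^*=\exp\{|\xi|\le1\}\,\mathcal K.$$

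It follows that

$$B\le2d\log(\Lambda^4/\eta_0)+O(\log(N/\delta))=O\big(k^2d\log(\Lambda/\delta)+kd\log N\big).$$

Since $k,d\le\Lambda$, we have $\log N=O(\log C_1+\log(\Lambda/\delta))$. For large $C_1$ this gives

$$C_m(B+1)\le N/2.\tag{4}$$

**Step 4: the potential.** For $P\in G^{m+1}$ and $1\le i\le m$, put

$$\omega_i=\log\big(P_iP_0^{-1}\exp(-\varepsilon_jE_i)\big),\qquad
F(P)=\frac{\sum_i|\omega_i|-mL\varepsilon^4}{\kappa\varepsilon^4}.$$

The logarithm is taken in a fixed neighborhood of the identity, and $F=\infty$ if some argument lies outside it. The function $F$ has the invariance required by Lemma A.1. We now choose the constants $\kappa$ and $L$.

The brackets $[[E_{a_1},E_{a_2}],[E_{a_3},E_{a_4}]]$ span $\mathfrak p$, because $\mathfrak p=[\mathfrak p,\mathfrak p]$. They also form a set closed under negation. By compactness there is $\kappa>0$ such that, for each $g\in V^*$ and each unit $e\in\mathfrak p$, one of these brackets $E$ satisfies $\langle gEg^{-1},e\rangle\le-3\kappa$.

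By (G2) and the Baker–Campbell–Hausdorff (BCH) formula, the corresponding double commutator $q\in Z_\nu$ has

$$\log q=\varepsilon^4\big(E+O(\sigma+\varepsilon)\big).$$

Take $\sigma$ and $\varepsilon$ small. If $P_i\in V^*$ and $\omega_i\ne0$, we can then choose $q\in Z_\nu$ so that $\zeta=P_i(\log q)P_i^{-1}$ satisfies

$$\langle\zeta,\omega_i\rangle\le-2\kappa\varepsilon^4|\omega_i|,\qquad|\zeta|=O(\varepsilon^4).$$

Replacing $P_i$ by $P_iq$ changes $\omega_i$ to $\omega_i'=\log(e^\zeta e^{\omega_i})$ and leaves the other $\omega$'s unchanged. For small $\omega_i$, BCH gives

$$|\omega_i'|\le|\omega_i|-2\kappa\varepsilon^4+O\big(\varepsilon^8/|\omega_i|\big)+O\big(\varepsilon^4|\omega_i|\big).$$

Hence there are constants $L\ge4$ and $r_1>0$ such that

$$L\varepsilon^4\le|\omega_i|\le r_1\quad\Longrightarrow\quad|\omega_i'|\le|\omega_i|-\kappa\varepsilon^4.\tag{5}$$

Recall that $\varepsilon_j=M\varepsilon^4$. We may assume $M\ge L$ and $4m\varepsilon_j\le r_1$. On $V^{m+1}$ we have $|\omega_i|\le3\varepsilon_j$, so assumption 1 of the lemma holds with $F_0=3mM/\kappa$.

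If $0<F(P)\le F_0$, then every $|\omega_i|$ is at most $4m\varepsilon_j\le r_1$, and some $|\omega_i|$ exceeds $L\varepsilon^4$. So (5) gives assumption 2.

Choose $c_1\le1$ so that $C_mF_0\le N/2$. This choice does not depend on $C_1$. Together with (4), it shows that Lemma A.1 applies.

**Step 5: the new gadget.** The lemma gives a pair $(\alpha,P)$ with $F(P)\le0$, and concatenations $w_0,\dots,w_m$ such that

$$\alpha\in U\alpha(w_i),\qquad P_i\in V\Phi(w_i)\qquad(0\le i\le m).$$

Since $|\omega_i|\le mL\varepsilon^4$, we obtain

$$\Phi(w_i)\Phi(w_0)^{-1}=\exp\big(\varepsilon_jE_i+O(\varepsilon^4)\big).$$

As $\varepsilon^4=\varepsilon_j/M$, this is (G2) when $M$ is large.

Let $z$ be the state of layer $j$ after $u$. Each $\alpha(w_i)z$ has norm at most $3\Lambda^3$, and an element of $U$ moves such a point by at most $7\Lambda^3\eta$. All these points are therefore within $7\Lambda^3\eta$ of $\alpha z$. By Step 3, the true states of layer $j$ differ by at most

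$$14\Lambda^3\eta+10\Lambda^5\gamma\le H\eta=\eta_j.$$

The lower layers differ by at most $2N\Lambda^{7k}\eta\le\eta_j$. This proves (G1), and hence the Claim.

**Step 6: conclusion.** Suppose $\varepsilon_0\le\tau_0$, and take a $k$-gadget on $[0,T]$. By (G1), the outputs on $w_a$ and $w_0$ differ by at most $\delta$. The corresponding target states therefore differ by at most $3\delta$.

The point $h=\Phi(w_0)h_0$ lies in the compact set $\mathcal Kh_0$, and no point of this set is annihilated by $\mathfrak p$. So $\max_a|E_ah|\ge c_2$ for a constant $c_2>0$. For small $\sigma$ and $\varepsilon_k$, (G2) gives

$$\max_a|\Phi(w_a)h_0-h|\ge c_2\varepsilon_k/2.$$

With $C_0=8/c_2$ the right side is $4\delta$, a contradiction.

Thus $\varepsilon_0>T/N^k$. Using $\beta_k\ge(4^k-1)/3$, we get

$$C_0\delta=M^{(4^k-1)/3}\,\varepsilon_0^{4^k}\ >\ T^{4^k}(c_1/N)^{\beta_k}.$$

So $N$ is at least a constant times $W_k(T,\delta)$. The definition of $N$ gives the theorem. ∎

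### B.2 Proof of Theorem 3.1(b)

If $T\le\delta/3$, the constant output $h_0$ suffices. Assume otherwise, and let $\delta\le1/3$. Put

$$N=864\,\lceil W_k(T,\delta)\rceil,\qquad\tau_j=TN^{j-k}.$$

Divide $[0,T]$ into *$j$-windows* of length $\tau_j$. Each $j$-window with $j\ge1$ consists of $N$ parts, which are $(j-1)$-windows.

Define $e_0=\tau_0$ and $e_j=144Ne_{j-1}^4$. Then

$$e_k=(144N)^{(4^k-1)/3}(T/N^k)^{4^k}\le T^{4^k}(144/N)^{\beta_k}\le\delta/6.$$

Every $e_j$ lies between $e_k$ and $(144N)^{-1/3}$, so $e_j\le1/18$.

**Step 1: approximate flows.** On each $j$-window we construct an absolutely continuous matrix path $Q_j$ that starts at $I$. Its *defect* $D_j=xQ_j-\dot Q_j$ will satisfy

$$\|D_j\|\le1,\qquad\int_{\text{window}}\|D_j\|\,dt\le e_j.\tag{6}$$

By variation of constants, (6) puts $Q_j$ within $3e_j$ of the true flow from the start of the window. In particular, $\|Q_j\|\le4$ and $\|Q_j^{-1}\|\le6$.

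Take $Q_0=I$. Given $Q_{j-1}$, define on each $(j-1)$-window

$$r=Q_{j-1}^{-1}D_{j-1},\qquad J_0=I,\qquad J_l(t)=\int^t r(s)J_{l-1}(s)\,ds\quad(l=1,2,3),$$

with integrals taken from the start of that window. Then $\|J_3\|\le(6e_{j-1})^3/6=36e_{j-1}^3$.

The corrected path $Q'=Q_{j-1}(I+J_1+J_2+J_3)$ has defect

$$D_{j-1}(I+J_1+J_2+J_3)-Q_{j-1}\,r\,(I+J_1+J_2)=D_{j-1}J_3.$$

On the part of a $j$-window that begins at time $s$, put $Q_j(t)=Q'(t)Q_j(s)$. Then

$$D_j(t)=D_{j-1}(t)\,J_3(t)\,Q_j(s).\tag{7}$$

By induction over the parts, $\|Q_j(s)\|\le4$. Each part therefore adds at most $144e_{j-1}^4$ to the integral in (6), and $\|D_j\|\le144e_{j-1}^3\le1$. This proves (6). In particular,

$$|Q_k(T)h_0-h(T)|\le\delta/2.$$

**Step 2: what a layer must store.** The *drive* of layer $j$ is $v=(\dot Q_{j-1},r)\in\mathbb R^{2n^2}$. Its entries lie in $[-6,6]$, and the first drive is $(0,x)$.

For each of the $N$ parts of the current $j$-window, let $[s,t]$ be the portion of that part already elapsed. Put $\Delta_a(u)=\int_u^tv_a$ and define the *moments*

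$$\mu_a=\int_s^tv_a,\qquad\mu_{a;a'}=\int_s^tv_a\Delta_{a'},\qquad\mu_{a;a',a''}=\int_s^tv_a\Delta_{a'}\Delta_{a''}.$$

There are $O(N)$ moments in all. The first two kinds are the iterated integrals of orders one and two. For order three,

$$\int_{s<u_1<u_2<u_3<t}v_a(u_1)v_{a'}(u_2)v_{a''}(u_3)=\mu_a\,\mu_{a';a''}-\mu_{a';a,a''}.$$

Thus $Q_{j-1}$, the $J_l$ and $Q'$ on each part are fixed polynomials in its moments. By (7) and $D_{j-1}=Q_{j-1}r$, both $Q_j$ and the next drive $(\dot Q_j,Q_j^{-1}D_j)$ are functions of $x$, $v$ and the moments. These functions depend on time only through the index of the current part.

They are $O(N)$-Lipschitz, for the maximum norm, on the set of arguments that occur. Indeed:

- the moments that enter are bounded by a constant, since $\int\|r\|\le1/3$ and $\int\dot Q_{j-1}=Q_{j-1}-I$;
- $Q_j$ is a product of at most $N$ factors, and every product of consecutive factors has norm at most $24$, so two such products can be compared by telescoping;
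- $\|Q_j^{-1}\|\le6$.

Extend these functions coordinatewise to all arguments with the same Lipschitz constants, and clip the drives to $[-6,6]$.

**Step 3: diagonal implementation.** Let $T_+=\max\{1,T\}$ and $0<\vartheta\le1/(12T_+)$. Write $\mathbf e_a$ for the coordinate vectors. Use one scalar state for each part, each index $a$, and each

$$\theta\in\{0,\ \vartheta\mathbf e_{a'},\ \vartheta(\mathbf e_{a'}+\mathbf e_{a''})\}.$$

During its own part, the state follows

$$\dot z=\big(\langle\theta,v\rangle-1/T\big)z+e^{-t/T}v_a.$$

During the rest of the $j$-window it follows $\dot z=-z/T$. All gates are nonpositive. If $z$ is zero at the start of the window, then $e^{t/T}z$ equals $\int v_a\,e^{\langle\theta,\Delta\rangle}$ over the elapsed portion of its part.

Finite differences in $\theta$ recover the moments with error $O(\vartheta T_+^4)$. For example, the second difference is

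$$\int v_a\,\frac{(e^{\vartheta\Delta_{a'}}-1)(e^{\vartheta\Delta_{a''}}-1)}{\vartheta^2}=\mu_{a;a',a''}+O(\vartheta T_+^4).$$

To clear the memory, use two copies of these states, initialized at zero, on alternate $j$-windows. The idle copy has zero write and gate $-3\tau_j^{-1}\log(1/\vartheta)$. Since $|z|\le6T$ always, at most $6T\vartheta^3$ remains after an idle window. This adds $O(T\vartheta)$ to the error in the moments.

The layer thus has width $O(N)$. It computes the moments of whatever clipped drive it receives, with error $O(\vartheta T_+^4)$.

**Step 4: total error and regularity.** Moments are $O(T_+^3)$-Lipschitz in the drive, for the supremum norm. If the drive of layer $j$ has error $\rho_j$, then $\rho_1=0$ and

$$\rho_{j+1}\le CNT_+^4(\rho_j+\vartheta).$$

The same estimate holds for the computed value of $Q_k(T)h_0$. Choosing $\vartheta=\delta(C'NT_+^4)^{-k}$, with $C'$ a large constant, makes the implementation error at most $\delta/2$. The total error is then at most $\delta$.

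Each gate, write and output map is built from at most $k$ nested $O(N)$-Lipschitz functions, applied to $O(\vartheta^{-2})$-Lipschitz decodings of states. All transition matrices have norm at most $1$. Finally, $\tau_j^{-1}\le3N^k/\delta$ and $N=O(T_+^{4/3}\delta^{-1/3})$. Hence $\log\Lambda=O\big(k\log\frac{2+T}\delta\big)$ suffices. ∎

### B.3 Proof of Corollary 3.2

**(a)** For $\theta<\beta_k/4^k$, apply Thm. 3.1(b) with $\delta=T^{4^k}(2C/d)^{\beta_k}$. An error smaller by a factor $d^\gamma$, for fixed $\gamma>0$, would give $W_k=\Omega(d^{1+\gamma/\beta_k})$. But Thm. 3.1(a) requires $W_k=O(d\log d)$ for fixed $k$, $\theta$ and $\gamma$. For $\theta>\beta_k/4^k$, this requirement already fails at $\delta=c$.

**(b)** Let $k_0=\lceil\log_4\log(1/\delta)\rceil$. Then

$$\log W_{k_0}\le\frac{|\log T|+1}{k_0-1/3}\to0,$$

so Thm. 3.1(b) shows that $k_0$ layers of width $2C$ suffice. Conversely, if $k\le k_0$ layers suffice, Thm. 3.1(a) gives $\log W_k=O(\log\log(1/\delta))$. Hence

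$$\log(1/\delta)=O\big(4^k(\log\log(1/\delta))^2\big).$$

Taking logarithms gives the claim. ∎

### B.4 Proof of Theorem 3.3

**Lower bound.** Replace $G$ by the last term of its derived series. Then $G=[G,G]=\{1,g_1,\dots,g_m\}$ with $m\ge1$. The set $Z$ of double commutators is closed under conjugation and inversion, and it generates $G$. Write $|g|_Z$ for word length with respect to $Z$.

Follow App. B.1 with $\delta=1/4$ and $\tau_j=N^j$, replacing (G2) by

$$\Phi(w_a)\Phi(w_0)^{-1}=g_a.$$

Single letters form a $0$-gadget. In Step 3, take $V=\{1\}$ and $V^*=G$, with counting measure. In Step 4, take

$$F(P)=\sum_{i=1}^m|P_iP_0^{-1}g_i^{-1}|_Z,\qquad F_0=m|G|.$$

Replacing $P_i$ by $P_iq$ multiplies the $i$-th argument on the left by $P_iqP_i^{-1}$, which ranges over $Z$. A positive value of $F$ can therefore always be lowered by one.

Lemma A.1 and Step 5 now give gadgets at every level. If $T\ge N^k$, take a $k$-gadget after any prefix of length $T-N^k$. It yields two words with different products whose outputs are within $1/4$ of each other. This is impossible for a model that solves the problem. Hence $T^{1/k}<N=O(k^2d\log\Lambda)$.

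**Upper bound.** Embed the original group in some $SO(n)$, and write each letter as $e^x$ with $x\in\mathfrak{so}(n)$ and $\|x\|\le\pi$. Follow App. B.2 with $N=\lceil T^{1/k}\rceil$ and $\tau_j=N^j$, stopping at time $T$.

On the unit interval beginning at $s$, take $Q_0(t)=e^{(t-s)x}$. Its defect is zero, so every $Q_j$ is exact, and all drives have entries in $[-6,6]$. The first drive is a function of time and the current letter. Steps 2–4 compute the product to any fixed accuracy, with width $O(N)$ and $\log\Lambda=O(k\log(2T))$. A fixed Lipschitz map converts the result to the one-hot encoding. ∎

### B.5 Proof of Theorem 3.4

**Construction.** Let $X(t)$ take values in a matrix Lie algebra $\mathfrak h$. Choose a basis $Y_1,\dots,Y_r$ of a complement of $[\mathfrak h,\mathfrak h]$, and write $X\equiv\sum_i\xi_iY_i$ modulo $[\mathfrak h,\mathfrak h]$. Define

$$y=\int_0^t\xi,\qquad Q=e^{y_1Y_1}\cdots e^{y_rY_r},\qquad X^\flat=Q^{-1}XQ-Q^{-1}\dot Q.$$

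For all $t$, the flow of $X$ is $Q$ times the flow of $X^\flat$. Conjugation acts trivially modulo $[\mathfrak h,\mathfrak h]$, so $X^\flat\in[\mathfrak h,\mathfrak h]$. Starting from $X=A(x)$ and repeating $\ell$ times gives $\Phi=Q_1\cdots Q_\ell$.

We show that one restricted layer performs two of these steps. We have $X^\flat=L(y)X$, where the entries of the linear map $L(y)$ are exponential polynomials in $y$. They lie in a finite-dimensional translation-invariant space of functions. If the vector $f(y)$ lists a basis of this space, then

$$f(y+y')=e^{\mathbf C(y')}f(y)$$

for a linear map $\mathbf C$ with commuting values.

For each coordinate $X_a$ of $X$, introduce a state $z_a$. Consider the system

$$\dot y=\xi,\qquad\dot z_a=-\mathbf C(\xi)\,z_a+X_af(0),$$

started at zero. This is a single restricted layer with input $X$. Differentiation shows that

$$e^{\mathbf C(y(t))}z_a(t)=\int_0^tX_a(s)f(y(s))\,ds.$$

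The state of the layer therefore determines $\int_0^tX^\flat$ as well as $y$. It follows that both factors, and the next input $X^{\flat\flat}$, are analytic functions of the state and of $X$. The two factors depend on the state alone. Hence $\lceil\ell/2\rceil$ layers suffice.

**Lower bounds.** Suppose $k$ layers simulate the target, with initial state $z^0$ and output map $\varphi$. Let $V_x$ be the vector field of the model at input $x$. We use the bracket $[V,V']=V'V-VV'$.

Let $\mathfrak f$ be the free Lie algebra on the input set. Let $\rho$ and $\pi$ be the homomorphisms extending $x\mapsto V_x$ and $x\mapsto A(x)$. Differentiating in the durations of a piecewise constant input gives

$$(V_{x_1}\cdots V_{x_l}\varphi)(z^0)=A(x_l)\cdots A(x_1).$$

Thus $\pi(P)=d\varphi(\rho(P)(z^0))$ for every $P\in\mathfrak f$.

Let $\mathfrak f_j$ be the subalgebra of those $P$ for which the first $j$ layer components of $\rho(P)(z^0)$ vanish. Put $\mathfrak g_j=\pi(\mathfrak f_j)$. Then $\mathfrak g_0=\mathfrak g$ and $\mathfrak g_k=0$.

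The $j$-th component of any $\rho(P)$ is affine in $z_j$, with linear part in the span of the generators of layer $j$. This holds for each $V_x$ and is preserved by brackets.

For $P\in\mathfrak f_{j-1}$, the field on the first $j$ layers is tangent to the slice $z_{<j}=z^0_{<j}$. Restriction to this slice maps $\mathfrak f_{j-1}$ homomorphically onto a Lie algebra $\mathfrak s$ of affine fields with commuting linear parts. Its kernel lies in $\mathfrak f_j$. Since $\mathfrak s^{(2)}=0$, we obtain $\mathfrak g_{j-1}^{(2)}\subseteq\mathfrak g_j$. Hence $\ell\le2k$, which completes (a).

Now let the layer be diagonal, and work in an eigenbasis. The space $[\mathfrak s,\mathfrak s]$ consists of translations. They are supported on the coordinates where some element of $\mathfrak s$ has a nonzero linear part. A generic element of $\mathfrak s$ has a nonzero linear part on all these coordinates, so it acts injectively, and hence bijectively, on $[\mathfrak s,\mathfrak s]$.

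The lower central series of $\mathfrak s$ therefore stabilizes at $[\mathfrak s,\mathfrak s]$. So $[\mathfrak f_{j-1},\mathfrak f_{j-1}]$ lies in the sum of $\mathfrak f_j$ and any term of the lower central series of $\mathfrak f_{j-1}$. If $\mathfrak g$ is nilpotent, applying $\pi$ gives $[\mathfrak g_{j-1},\mathfrak g_{j-1}]\subseteq\mathfrak g_j$. Hence $\ell\le k$, which is (b). ∎
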